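# How Sparse Can the Rihaczek Spectrum of an Underspread Process Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive Rihaczek spectrum (RS) estimator of Jung, Tauböck, and Hlawatsch requires a process that is both underspread and time-frequency sparse. We determine how far these properties can hold together. Consider a process of length $N$ and a lag rectangle with sides $a,b$ and size $S=ab\le N$. If $\max\{a,b\}/N$ and $K/S$ are below an absolute constant, then no nonzero RS can be approximated by $K$ Dirichlet kernels of that rectangle, on or off the sampling grid, with normalized error below $\exp(-C(\sqrt K+K/\min\{a,b\}))$. When $a$ and $b$ divide $N$, a Gaussian process attains this rate up to constants. As $S/N\to0$, an exact representation needs at least $(1/4-o(1))S$ kernels.

We then ask for the smallest sparsity degree $K$ at which the known mean-square error bound with compression matches the bound without it. Let $a=b$ divide $N$, let $\log^2N\ll S\ll N$, and let the process be Gaussian with expected ambiguity function supported in the rectangle. The minimum variance unbiased window always needs $K\gtrsim\sqrt S$. The best value over all such processes and all unbiased windows is of order $\log^2N$.

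## I. Introduction

A time-dependent spectrum usually has to be estimated from one realization, which requires prior knowledge about the process. A standard assumption is that the process is *underspread*, meaning that its expected ambiguity function (EAF) is concentrated in a small lag rectangle [2], [3]. Another is that it is *time-frequency (TF) sparse*, meaning that few spectral values are significant.

Jung, Tauböck, and Hlawatsch [1] combine the two assumptions. They sample a smoothed Rihaczek distribution on its critical grid and recover the samples by Basis Pursuit from a few values of the ambiguity function (AF). A related deterministic method appears in [4]. The bound of [1] on the mean-square error (MSE) has one term for each assumption. Its authors argue qualitatively that the two terms compete, but they do not determine how small both can be made.

The closest known limitation is Nazarov's uncertainty principle [5], extended to higher dimensions by Jaming [6]. It implies that a function on the plane with spectrum in a unit square keeps a fraction $\exp(-C\sqrt K)$ of its energy outside any set of area $K\ge1$. This does not restrict sparsity on the critical grid, where a Dirichlet kernel has just one nonzero sample. Support inequalities for finite TF representations [7] and for Kirkwood–Dirac distributions [8] likewise do not address the subsampled RS.

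A limitation must therefore use the fact that the RS comes from a correlation matrix. The difficulty is that the RS is complex-valued. It is nonnegative only up to an error governed by the spread [3], and this error can be far larger than the exponentially small quantities of interest.

In this paper, we prove a lower bound that is uniform in the spread. Let the lag rectangle have sides $a,b$ and size $S=ab\le N$.

- If $\max\{a,b\}\le cN$ and $K\le cS$, every $K$-term approximation of a nonzero RS by Dirichlet kernels has normalized error at least $\exp(-C(\sqrt K+K/\min\{a,b\}))$. The kernels may be placed anywhere, so refining or abandoning the grid does not help (Theorem 1).
- As $S/N\to0$, exact sparsity requires at least $(1/4-o(1))S$ terms (Theorem 2).
- If $a,b$ divide $N$, the rate of Theorem 1 is attained. With a tapered window, it is attained even when the fluctuations of the estimate are counted (Theorem 3).
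- The rectangular window of [1] does much worse. If $a,b$ divide $N$, $S\le cN$, and $K\le S/2$, it leaves a normalized tail of at least $cS/(NK)$ for every Gaussian process with EAF supported in the rectangle (Theorem 4).

The proof of Theorem 1 estimates the trace of a Toeplitz form in an inner product weighted by the spectrum itself. Several ingredients are classical. The low Toeplitz rank of short exponential sums underlies Prony-type methods [9]. Counting dimensions by traces follows Landau [10], and the separation into good and bad points resembles Kovrijkine's argument [11]. Our window is of the flat-top type used in [12], [13].

Section II gives the setting. Section III proves the lower bounds, and Section IV constructs the matching example. Section V draws the consequences for the compressive estimator. Three technical derivations are given in the appendices.

*Notation.* We write $j=\sqrt{-1}$ and $[N]=\{0,\dots,N-1\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For matrices, $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}\{\mathbf A\mathbf B^H\}$, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the operator norm. The Euclidean norm on $\mathbb C^2$ is $|\cdot|$.

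## II. RS Estimators and TF Sparsity

### A. EAF and RS

Let $X[n]$, $n\in[N]$, be a zero-mean process, extended $N$-periodically. Its sample vector is $\mathbf x$, and its correlation matrix is $\boldsymbol\Gamma\ne\mathbf 0$. "Gaussian" means circularly symmetric complex Gaussian. The AF, EAF, and RS are

$$
A_X[m,l]=\sum_{n\in[N]}X[n]X^*[n-m]e^{-j2\pi ln/N},\qquad \bar A_X=\mathrm E\{A_X\},
$$

$$
\bar R_X[n,k]=\frac1N\sum_{m,l\in[N]}\bar A_X[m,l]e^{j2\pi(ln-mk)/N}.
$$

Norms are taken over one period, so $\|\bar R_X\|_2^2=\|\bar A_X\|_2^2=N\|\boldsymbol\Gamma\|_F^2$. For a lag $\lambda=(m,l)$, let $(\mathbf U_\lambda\mathbf x)[n]=e^{j2\pi ln/N}x[n-m]$. Then $\bar A_X[\lambda]=\langle\boldsymbol\Gamma,\mathbf U_\lambda\rangle$.

Fix the lag rectangle $\mathcal A=\{-M,\dots,M\}\times\{-L,\dots,L\}$ and put

$$
a=2L+1,\quad b=2M+1,\quad S=ab,\quad \rho=\frac SN,\quad \kappa(K)=\sqrt K+\frac K{\min\{a,b\}}.
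$$

**We assume $\rho\le1$ throughout.**

A *window* is a function $\phi$ on $\mathcal A$ with $|\phi|\le1$. It defines the estimator

$$
\hat R_\phi[n,k]=\frac1N\sum_{(m,l)\in\mathcal A}\phi[m,l]A_X[m,l]e^{j2\pi(ln-mk)/N}.
$$

The minimum variance unbiased (MVU) estimator of [1], [2] uses $\phi\equiv1$.

### B. Parameters

1) Underspreadness is measured by the EAF moment $m_X$, the fraction of $\|\bar A_X\|_2^2$ that lies outside $\mathcal A$ modulo $N$.

2) Let $\Phi(n,k)=N^{-1}\sum_{(m,l)\in\mathcal A}e^{j2\pi(ln-mk)/N}$ be the Dirichlet kernel. Let $\mathcal S_K$ consist of all functions

$$
Y[n,k]=\sum_{i=1}^K\alpha_i\Phi(n-n_i,k-k_i),\qquad \alpha_i\in\mathbb C,\quad (n_i,k_i)\in\mathbb R^2.
$$

The *$K$-term approximation error* is

$$
e_X(K)=\inf_{Y\in\mathcal S_K}\frac{\|\bar R_X-Y\|_2^2}{\|\bar R_X\|_2^2}.
$$

3) Suppose $a$ and $b$ divide $N$. The *critical grid* consists of the points $(pN/a,qN/b)$ with $(p,q)\in[a]\times[b]$. The *tail* of the estimator is

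$$
\tau_{X,\phi}(K)=\min_{|\mathcal G|=K}\frac{N^2}{S\|\bar R_X\|_2^2}\sum_{(p,q)\notin\mathcal G}\mathrm E\{|\hat R_\phi[pN/a,qN/b]|^2\}.
$$

The TF sparsity profile $\tilde\sigma_X(K)$ of [1] uses one particular set $\mathcal G$ and satisfies $\tilde\sigma_X(K)\ge S\tau_{X,1}(K)$.

The translates of $\Phi$ along the critical grid form an orthogonal basis of the functions with lags in $\mathcal A$. Keeping the terms of $\mathrm E\{\hat R_\phi\}$ indexed by $\mathcal G$ therefore gives

$$
e_X(K)\le m_X+\tau_{X,1}(K),\qquad\text{and}\qquad e_X(K)\le\tau_{X,\phi}(K)\ \text{ if }\mathrm E\{\hat R_\phi\}=\bar R_X. \tag{1}
$$

### C. The Compressive RS Estimator

Suppose again that $a,b$ divide $N$. The estimator of [1] reconstructs the grid values of $\hat R_\phi$ by Basis Pursuit from $P$ random AF samples and then interpolates them with $\Phi$. If $P\ge CK\log^4S$, then with high probability over the chosen lags its MSE for a Gaussian process obeys

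$$
\frac{\varepsilon_{\rm CS}}{\|\bar R_X\|_2^2}\le\Big(\sqrt{m_X+\rho}+D\sqrt{T(K)}\Big)^2,\qquad T(K)=\frac{S-K}K\,\tau_{X,\phi}(K), \tag{2}
$$

where $D$ is a constant.

This is derived in [1, Sec. V] for $\phi\equiv1$, by an argument that is valid for any set $\mathcal G$. The same argument covers every window that is unbiased for $X$. Indeed, $\operatorname{var}\{A_X[\lambda]\}\le\|\boldsymbol\Gamma\|_F^2$, so the variance of $\hat R_\phi$ is at most $\rho\|\bar R_X\|_2^2$.

## III. Lower Bounds on TF Sparsity

The results of this section need neither Gaussianity nor divisibility.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. If $S\le N$, $\max\{a,b\}\le cN$, and $1\le K\le cS$, then every process satisfies*

$$
e_X(K)\ge e^{-C\kappa(K)}.
$$

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\rho_0>0$ such that, if $\rho\le\rho_0$ and $\bar R_X\in\mathcal S_K$, then*

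$$
K\ge(1-\delta)(M+1)(L+1)\ge(1-\delta)S/4.
$$

### A. Normalization

We use the variable $z=(t,f)=(na/N,kb/N)$ on the torus $\mathbb T=(\mathbb R/a\mathbb Z)\times(\mathbb R/b\mathbb Z)$, which has area $S$. Put $\zeta_\lambda=(l/a,-m/b)$ and

$$
F(z)=\frac1N\sum_{\lambda\in\mathcal A}\bar A_X[\lambda]e^{j2\pi\zeta_\lambda\cdot z}.
$$

We call any linear combination of these $S$ exponentials an *$\mathcal A$-polynomial*. By Cauchy–Schwarz, its supremum is at most its $L^2(\mathbb T)$ norm.

Scale $X$ so that $\|\bar R_X\|_2^2=N^2/S$. Fix $Y\in\mathcal S_K$, let $\epsilon=\|\bar R_X-Y\|_2/\|\bar R_X\|_2$, and regard $Y$ as a function of $z$. Parseval's relation gives

$$
\|F\|_{L^2}^2=1-m_X,\qquad m_X\le\epsilon^2,\qquad \|F-Y\|_\infty\le\|F-Y\|_{L^2}\le\epsilon. \tag{3}
$$

We may assume $\epsilon\le1/100$. Appendix B shows that then

$$
\|F\|_\infty\ge c/\sqrt K. \tag{4}
$$

Let $\mathcal P$ be the space of polynomials of degree at most $L$ in $e^{j2\pi t/a}$ and at most $M$ in $e^{j2\pi f/b}$. For $u,u'\in\mathcal P$, the product $u\,u'^*$ is an $\mathcal A$-polynomial. Integrating it against a Dirichlet kernel evaluates it at one point, up to a constant factor. Hence, for every $v\in\mathbb R^2$,

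$$
(u,u')\mapsto\int_{\mathbb T}Y(z-v)u(z)u'^*(z)\,dz\quad\text{has rank at most }K\text{ on }\mathcal P. \tag{5}
$$

### B. A Nonnegative Companion of the RS

For $\rho/2\le s\le1$, define

$$
\boldsymbol\Sigma=\begin{pmatrix}s&j\rho/2\\ j\rho/2&s\end{pmatrix},\qquad \hat g(\zeta)=e^{-\pi\zeta^T\boldsymbol\Sigma\zeta},\qquad Q(z)=\frac1N\sum_{\lambda\in\mathbb Z^2}\bar A_X[\lambda]\hat g(\zeta_\lambda)e^{j2\pi\zeta_\lambda\cdot z}.
$$

Then $Q\ge0$ on $\mathbb R^2$. To see this, let $h(y)\propto e^{-\pi ay^2/(Nb)}$ have unit energy, and consider the expected spectrogram

$$
\mathrm E\Big\{\Big|\sum_{n\in\mathbb Z}X[n]h(n-tN/a)e^{-j2\pi fn/b}\Big|^2\Big\}.
$$

Its Fourier coefficient at $\zeta_\lambda$ is

$$
\frac{\bar A_X[\lambda]}N\int h(y)h(y-m)e^{j2\pi ly/N}dy=\frac{\bar A_X[\lambda]}N\,e^{j\pi ml/N-\pi\rho|\zeta_\lambda|^2/2}.
$$

Thus it equals $Q$ for $s=\rho/2$. Increasing $s$ convolves $Q$ with a positive Gaussian.

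Let $H$ be the $\mathcal A$-polynomial formed by the terms of $Q$ with $\lambda\in\mathcal A$, and let $\Lambda=\frac Na\mathbb Z\times\frac Nb\mathbb Z$. Expanding $\hat g(\zeta+\nu)$ and using the periodicity of the EAF yields

$$
Q(z)=H(z)+\sum_{\nu\in\Lambda\setminus\{0\}}\hat g(\nu)e^{j2\pi\nu\cdot z}H(z+j\boldsymbol\Sigma\nu)+W(z). \tag{6}
$$

Here $W$ collects the lags outside $\mathcal A+N\mathbb Z^2$, so $W=0$ if $m_X=0$.

For $s=1$, we have $|W|\le C\epsilon$. To verify this, tile $\mathbb Z^2$ by translates of $\mathcal A$. In each tile, the relevant values $|\bar A_X|/N$ sum to at most $\sqrt{m_X}$ by Cauchy–Schwarz. The maxima of $e^{-\pi|\zeta_\lambda|^2}$ over the tiles have a bounded sum.

The matrix $\boldsymbol\Sigma$ has real orthogonal eigenvectors and eigenvalues $s\pm j\rho/2$. Its symmetric square root thus satisfies $\|\boldsymbol\Sigma^{1/2}\|^2=\|\boldsymbol\Sigma\|\le\sqrt2s$. Checking each exponential separately gives

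$$
H(z)=\int_{\mathbb R^2}F(z-v)g(v)\,dv,\qquad F(z)=\int_{\mathbb R^2}H(z+j\boldsymbol\Sigma^{1/2}y)e^{-\pi|y|^2}dy, \tag{7}
$$

where $g(v)=(\det\boldsymbol\Sigma)^{-1/2}e^{-\pi v^T\boldsymbol\Sigma^{-1}v}$. For $s=1$, we have $|g(v)|\le e^{-2|v|^2}$.

Put $h_0=\|H\|_\infty$. Since $H$ has exponential type at most $\pi$ in each variable, (7) implies

$$
\|F\|_\infty\le Ch_0. \tag{8}
$$

For the rest of this section, we move the origin of $z$ to a point where $|H|=h_0$. The space $\mathcal P$ is unaffected.

### C. Regular Points

Call $z\in\mathbb R^2$ *$B$-regular* if

$$
|H(z+w)|\le Be^{|w|^2/4}|H(z)|\qquad\text{for all }w\in\mathbb C^2.
$$

At such a point, (6) and (7) compare $F$ and $Q$ relative to their local size, however small that is. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $H\neq0$ be an $\mathcal A$-polynomial with $|H(0)|=\|H\|_\infty=h_0$, and let $r\ge1$.*

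*(a) We have $|H|\ge h_0e^{-Cr}$ on at least half of $[-r,r]^2$.*

*(b) For every $\eta>0$ there is $B\ge1$, depending only on $\eta$, such that all but a fraction $\eta$ of $[-r,r]^2$ is $B$-regular.*

### D. A Weighted Test Space

Take $s=1$ and define the positive weight

$$
\Omega(z)=\sup_{v\in\mathbb R^2}|F(z-v)|e^{-|v|^2}.
$$

By (7) and (8), $|H|/\pi\le\Omega\le Ch_0$.

For $u\in\mathcal P$, the trigonometric polynomial $F(\cdot-v)|u|^2$ has at most $4S$ coefficients. Each is bounded by $S^{-1}e^{|v|^2}\int_{\mathbb T}\Omega|u|^2$. Consequently,

$$
\Omega(z)|u(z)|^2\le4\int_{\mathbb T}\Omega|u|^2.
$$

Let $\mathcal V\subseteq\mathcal P$ be a subspace of dimension $V$, with a basis $u_1,\dots,u_V$ that is orthonormal in $L^2(\Omega\,dz)$. Put $\Xi=\sum_i|u_i|^2$. Since $\Xi(z)$ is the maximum of $|u(z)|^2$ over unit vectors $u\in\mathcal V$,

$$
\Omega\,\Xi\le4,\qquad \int_{\mathbb T}\Omega\,\Xi=V. \tag{9}
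$$

We now choose $\mathcal V$ to be localized near the origin. For an integer $d\ge1$, let

$$
\chi_a(t)=\Big(\frac1\ell\sum_{i=0}^{\ell-1}e^{j2\pi it/a}\Big)^{2d},\qquad \ell=\Big\lceil\frac a{8d}\Big\rceil.
$$

Its degree is less than $a/4$, and

$$
|\chi_a(t)|\le\min\Big\{1,\frac{4d}{|t|}\Big\}^{2d}\quad(|t|\le a/2),\qquad |\chi_a(t)|\ge\cos^{2d}\frac{\pi t}{8d}\quad(|t|\le d). \tag{10}
$$

Let $\mathcal V_a$ consist of the products of $\chi_a$ with polynomials in $e^{j2\pi t/a}$ of degree at most $\min\{d,\lfloor a/4\rfloor\}$. Define $\chi_b$ and $\mathcal V_b$ likewise, and set $\mathcal V=\mathcal V_a\otimes\mathcal V_b\subseteq\mathcal P$. Then

$$
V\ge\tfrac1{16}\min\{d,a\}\min\{d,b\}. \tag{11}
$$

The Turán–Nazarov inequality [5] states that a linear combination $p$ of $n+1$ exponentials with real frequencies satisfies

$$
\sup_I|p|\le(C|I|/|\mathcal E|)^n\sup_{\mathcal E}|p|
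$$

for every interval $I$ and every measurable $\mathcal E\subseteq I$ of positive measure. Put $[t]_d=\max\{1,|t|/d\}$. If $u\in\mathcal V_a$ and $\mathcal E\subseteq[-d,d]$ has measure at least $d/2$, this inequality and (10) give

$$
|u(t)|\le C^d[t]_d^{-d}\sup_{\mathcal E}|u|,\qquad |t|\le a/2. \tag{12}
$$

By Lemma 1(a) and (9), we have $\Xi\le C^d/h_0$ on at least half of $[-d,d]^2$. The horizontal sections of this set have measure at least $d/2$ for a set of $f$ of measure at least $d/2$. Applying (12) first in $t$ and then in $f$ to each unit vector of $\mathcal V$, we obtain

$$
\Xi(t,f)\le C^dh_0^{-1}\big([t]_d[f]_d\big)^{-2d},\qquad |t|\le a/2,\quad |f|\le b/2.
$$

Let $\mathcal D$ be the part of this fundamental domain inside $[-\Theta d,\Theta d]^2$. For a sufficiently large absolute constant $\Theta\ge1$, integration gives

$$
\int_{\mathbb T}\Xi\le C^d/h_0,\qquad \int_{\mathbb T\setminus\mathcal D}\Omega\,\Xi\le C^d\Theta^{1-2d}\le\tfrac14. \tag{13}
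$$

Apply Lemma 1(b) with $r=\Theta d$ and $\eta=2^{-12}\Theta^{-2}$. This fixes $B$ as an absolute constant. The irregular points form a periodic set, so they occupy at most a fraction $4\eta$ of $\mathcal D$. Also $|\mathcal D|\le64\Theta^2V$ by (11). By (9), the irregular points of $\mathcal D$ therefore carry at most $V/4$ of the mass of $\Omega\,\Xi$. Together with (13), this shows that

$$
\int_{\{B\text{-regular}\}}\Omega\,\Xi\ge V/2. \tag{14}
$$

### E. Combining Positivity and Rank

We prove Theorem 1 by bounding $\int_{\mathbb T}H\Xi$ from both sides.

*1) Lower bound.* At a regular point $z$, (7) gives, for $v\in\mathbb R^2$,

$$
|F(z-v)|\le B|H(z)|e^{|v|^2/2}\int e^{-(\pi-1/\sqrt2)|y|^2}dy\le2Be^{|v|^2/2}|H(z)|.
$$

Thus $\Omega(z)\le2B|H(z)|$. At the same point, the sum over $\nu$ in (6) has modulus at most

$$
B|H(z)|\sum_{\nu\in\Lambda\setminus\{0\}}e^{-2s|\nu|^2}. \tag{15}
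$$

This is at most $|H(z)|/2$ if $\max\{a,b\}\le cN$ with $c$ small enough. Hence $Q=|Q|\ge\Omega/(4B)-C\epsilon$ at regular points.

Since $\Xi$ is an $\mathcal A$-polynomial, $\int H\Xi=\int Q\Xi$. Using $Q\ge0$ at the irregular points and (14) at the others, we get

$$
\int_{\mathbb T}H\Xi\ge\frac V{8B}-C\epsilon\int_{\mathbb T}\Xi. \tag{16}
$$

*2) Upper bound.* Let $\mathbf T_v$ be the $V\times V$ matrix with entries $\int_{\mathbb T}F(z-v)u_k(z)u_i^*(z)\,dz$. The definition of $\Omega$ gives $\|\mathbf T_v\|\le e^{|v|^2}$.

Writing $F=Y+(F-Y)$ splits this matrix as $\mathbf T_v'+\mathbf T_v''$. By (5), $\mathbf T_v'$ has rank at most $K$. By (3), $\mathbf T_v''$ has nuclear norm at most $\epsilon\int\Xi$. If $\boldsymbol\Pi$ is the orthogonal projection onto the range of $\mathbf T_v'$, then

$$
|\operatorname{tr}\mathbf T_v|=\big|\operatorname{tr}\{\boldsymbol\Pi\mathbf T_v\}+\operatorname{tr}\{(\mathbf I-\boldsymbol\Pi)\mathbf T_v''\}\big|\le Ke^{|v|^2}+\epsilon\int_{\mathbb T}\Xi.
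$$

With (7) and $|g(v)|\le e^{-2|v|^2}$, it follows that

$$
\int_{\mathbb T}H\Xi=\int_{\mathbb R^2}g(v)\operatorname{tr}\mathbf T_v\,dv\le\pi K+C\epsilon\int_{\mathbb T}\Xi. \tag{17}
$$

*3) Choice of $d$.* Take $d=\lceil512B\kappa(K)\rceil$ and require $K\le S/(512B)$. Each of $d^2$, $d\min\{a,b\}$, and $ab$ is then at least $512BK$, so (11) gives $V\ge32BK$. Combining (13), (16), and (17),

$$
(4-\pi)K\le C^d\epsilon/h_0.
$$

By (4) and (8), $h_0\ge c/\sqrt K$. Since $\kappa(K)\ge1$, we conclude that $\epsilon^2\ge e^{-C\kappa(K)}$. This proves Theorem 1. ∎

### F. Exact Sparsity

For Theorem 2, we have $F=Y$ and $W=0$. Take $s=\rho/2$, $\mathcal V=\mathcal P$, and the weight $\Omega=|F|$, which is positive almost everywhere. Then $V=(M+1)(L+1)\ge S/4$, and (9) holds by the same proof. The matrix $\mathbf T_0$ has rank at most $K$ and norm at most one, so

$$
K\ge\Re\operatorname{tr}\mathbf T_0=\int_{\mathbb T}\Re\{F\}\,\Xi.
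$$

Apply Lemma 1(b) with $\eta=\delta/64$ and let $r\to\infty$. The irregular points then have area at most $\eta S$ in $\mathbb T$. At a regular point,

$$
|H(z+w)-H(z)|\le CB|w|e^{|w|^2/4}|H(z)|.
$$

This follows from Schwarz's lemma for $|w|\le1$ and from the definition otherwise. Thus (7) gives $|F-H|\le CB\sqrt\rho\,|H|$. Since $N/a,N/b\ge1/\rho$, (15) gives $|Q-H|\le CBe^{-1/\rho}|H|$.

Because $Q\ge0$, for small enough $\rho$ we get $\Re\{F\}\ge|F|-2|F-Q|\ge(1-\delta/2)|F|$ at regular points. Elsewhere, $\Re\{F\}\ge-|F|$. By (9),

$$
K\ge(1-\delta/2)V-8\eta S\ge(1-\delta)V.\qquad∎
$$

## IV. A Process and a Window Attaining the Bound

**Theorem 3.** *Let $a,b$ divide $N$, and let $1\le K\le S\le N$. There are a window $\phi$ equal to one for $|m|\le M/2$, $|l|\le L/2$, and a Gaussian process with EAF supported on those lags, such that*

$$
e_X(K)\le\tau_{X,\phi}(K)\le Ce^{-c\kappa(K)}.
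$$

### A. Grid Values as Inner Products

For an $a$-periodic function $u$, let $u(\mathsf T)$ multiply the $n$th sample by $u(na/N)$. For a $b$-periodic function $u$, let $u(\mathsf F)$ multiply the $k$th DFT coefficient by $u(kb/N)$.

Consider a window $\phi[m,l]=\phi_1[l]\phi_2[m]$ with real even factors, and put

$$
\Phi_1(t)=\frac1a\sum_l\phi_1[l]e^{j2\pi lt/a},\qquad \Phi_2(f)=\frac1b\sum_m\phi_2[m]e^{j2\pi mf/b}.
$$

Summing over $l$ and $m$ in the definition of $\hat R_\phi$ gives $\hat R_\phi[pN/a,qN/b]=\rho\,y_{p,q}$, where

$$
y_{p,q}=\mathbf x^H\Phi_2(\mathsf F-q)\Phi_1(\mathsf T-p)\mathbf x.
$$

Therefore,

$$
\tau_{X,\phi}(K)=\frac\rho{\|\boldsymbol\Gamma\|_F^2}\min_{|\mathcal G|=K}\sum_{(p,q)\notin\mathcal G}\mathrm E\{|y_{p,q}|^2\}. \tag{18}
$$

### B. Construction

In the rest of this section, $|t|,|p|$ and $|f|,|q|$ denote distances from zero modulo $a$ and $b$, respectively.

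Fix $d\ge1$ and let $\omega_a=|\chi_a|$. This is an even trigonometric polynomial of degree $L'=d(\ell-1)\le L/4$. Its coefficients are nonnegative and sum to one. Let $\phi_1$ be their convolution with the indicator of $\{|l|\le L-L'\}$. Then $\phi_1$ is supported in $|l|\le L$, takes values in $[0,1]$, and equals one for $|l|\le L/2$. Moreover,

$$
|\Phi_1|\le\omega_a,\qquad \sum_{p\in[a]}\Phi_1(t-p)^2=\frac1a\sum_l\phi_1[l]^2\le1. \tag{19}
$$

Define $\omega_b$ and $\phi_2$ in the same way. With $\boldsymbol\xi$ standard white Gaussian noise, let

$$
\mathbf x=\omega_a(\mathsf T)\,\omega_b(\mathsf F)\,\boldsymbol\xi.
$$

The entry of $\boldsymbol\Gamma$ at $(n,n-m)$ is $\omega_a(na/N)\,\omega_a((n-m)a/N)\,\gamma_m$, where the $\gamma_m$ are the Fourier coefficients of $\omega_b^2$. The EAF is thus supported in $|m|\le M/2$, $|l|\le L/2$, and $\hat R_\phi$ is unbiased.

By (10), $\omega_a,\omega_b\ge1/2$ on $[-1,1]$. Hence $\sum_m|\gamma_m|^2\ge c/b$. For each $|m|\le M/2$, at least $N/(2a)$ indices $n$ make both factors $\omega_a$ at least $1/2$. Also by (10), $\gamma_0\le Cd/b$ and $\sum_n\omega_a(na/N)^2\le CdN/a$. Consequently,

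$$
\|\boldsymbol\Gamma\|_F^2\ge c/\rho,\qquad \operatorname{tr}\boldsymbol\Gamma\le Cd^2/\rho. \tag{20}
$$

### C. Bound on the Tail

The mean energy of $\mathbf x$ is distributed over time in proportion to $\omega_a^2$. Over frequency, its distribution is a mixture of translates of $\omega_b^2$ by at most $\rho\le1$. By (10), each distribution puts a fraction at most $C16^{-d}$ beyond distance $9d$.

Put

$$
\alpha_p=\mathrm E\{\|\Phi_1(\mathsf T-p)\mathbf x\|_2^2\},\qquad \beta_q=\mathrm E\{\|\Phi_2(\mathsf F-q)\mathbf x\|_2^2\}.
$$

For $|t|\le9d$, (10) and (19) give $\sum_{|p|>17d}\Phi_1(t-p)^2\le C16^{-d}$. For other $t$, this sum is at most one. Thus

$$
\sum_p\alpha_p\le\operatorname{tr}\boldsymbol\Gamma,\qquad \sum_{|p|>17d}\alpha_p\le C16^{-d}\operatorname{tr}\boldsymbol\Gamma,
$$

and the same holds for the $\beta_q$.

A Gaussian vector $\mathbf y$ satisfies $\mathrm E\{\|\mathbf y\|_2^4\}\le2(\mathrm E\{\|\mathbf y\|_2^2\})^2$. Cauchy–Schwarz then gives $\mathrm E\{|y_{p,q}|^2\}\le2\alpha_p\beta_q$. Take $\mathcal G=\{|p|,|q|\le17d\}$. Whenever $|\mathcal G|\le K$, (18) and (20) yield

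$$
\tau_{X,\phi}(K)\le Cd^416^{-d}.
$$

Since $|\mathcal G|\le\min\{35d,a\}\min\{35d,b\}$, we may take $d=\lfloor\max\{\sqrt K,K/\min\{a,b\}\}/35\rfloor$. If this is zero, then $\kappa(K)<70$, and we use $d=1$ with the trivial bound $\tau_{X,\phi}\le1+\rho$. Together with (1), this proves Theorem 3. ∎

## V. Consequences for the Compressive RS Estimator

Throughout this section, $a$ and $b$ divide $N$.

### A. The Tradeoff and the Number of Measurements

Under the assumptions of Theorem 1, (1) quantifies the tradeoff in the parameters of [1]:

$$
m_X+\frac{\tilde\sigma_X(K)}S\ge e^{-C\kappa(K)}.
$$

Theorem 1 also limits the estimator itself. An extreme point $\hat{\mathbf r}$ of the set of Basis Pursuit minimizers has at most $2P$ nonzero entries. Otherwise, there would be real numbers $\theta_i$, not all zero on its support, such that $(\theta_i\hat r_i)_i$ lies in the kernel of the measurement matrix. The vectors $((1+t\theta_i)\hat r_i)_i$ would be feasible, with $\ell_1$-norm affine in small real $t$. They would all be minimizers, which contradicts extremality.

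Suppose that $\max\{a,b\}\le cN$, that $1\le P\le cS$, and that Basis Pursuit returns an extreme point, as it does when the minimizer is unique. The unsymmetrized estimate of [1] then lies in $\mathcal S_{2P}$. Its normalized squared error is therefore at least $e^{-C\kappa(P)}$ for every process, every realization, and every choice of lags.

### B. The Cost of the MVU Window

With the MVU window, the tail cannot decay at the rate of Theorem 3. The following result is derived in Appendix C.

**Theorem 4.** *Let $a,b$ divide $N$, let $S\le cN$, and let $1\le K\le S/2$. Every Gaussian process with EAF supported in $\mathcal A$ satisfies*

$$
\tau_{X,1}(K)\ge c\rho/K.
$$

Let $K^\star(X,\phi)$ be the least $K\ge1$ with $T(K)\le\rho$. This is the sparsity degree at which (2) certifies that compression costs only a constant factor.

**Corollary 1.** *Let $a=b$ divide $N$, and let $C\log^2N\le S\le cN$. Consider Gaussian processes with EAF supported in $\mathcal A$, together with windows that are unbiased for them.*

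1. *Every such process has $K^\star(X,1)\ge c\sqrt S$.*
2. *Every such pair has $K^\star(X,\phi)\ge c\log^2N$.*
3. *Some such pair has $K^\star(X,\phi)\le C\log^2N$.*

*Proof.* For the first two claims we may assume $K=K^\star\le cS$, since they are immediate otherwise. Theorem 4 gives $T(K)\ge c\rho S/K^2$ for the MVU window, which proves the first claim.

In general, $T(K)\le\rho$ implies $\tau_{X,\phi}(K)\le2K/N$. Since $\kappa(K)\le2\sqrt K$ for $a=b$, Theorem 1 and (1) give $N\le2Ke^{C\sqrt K}$. This proves the second claim.

For the third, Theorem 3 gives $\tau_{X,\phi}(K)\le1/N$ at some $K\le C\log^2N$. Then $T(K)\le S/N$. ∎

For example, let $S$ be of order $\sqrt N$. For the pair in Theorem 3, (2) certifies the noncompressive rate with $O(\log^6N)$ AF samples. With the MVU window, the same certificate requires at least of order $N^{1/4}\log^4N$ samples for every process in the class. This comparison concerns the bound (2); the actual MSE with the MVU window may be smaller than that bound.

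## VI. Conclusion

Positivity of the correlation matrix limits the sparsity of the RS even at the critical sampling rate, where band limitation alone imposes no limit. Under the assumptions of Theorems 1 and 3, the best possible $K$-term error decays exponentially in $\sqrt K+K/\min\{a,b\}$. In the setting of Corollary 1, changing the window lowers the best certifiable sparsity degree from at least $c\sqrt S$ to order $\log^2N$, and no unbiased window lowers it further.

We have not determined the constants, and those produced by the proofs are far from practical. The lower bounds concern expansions in Dirichlet kernels, which is the notion of sparsity used in [1]. They do not apply to every dictionary or every decoder.

## Appendix A: Proof of Lemma 1

We use standard facts about Poisson integrals and bounded analytic functions [14]. Let $d\mu_r(x)=r\,dx/(\pi(r^2+x^2))$.

*1) One variable.* Let $v(x)=\sum_{|l|\le L}v_le^{j2\pi lx/a}\not\equiv0$ have coefficients in a Hilbert space, with $\|v\|\le1$ on $\mathbb R$. Put $U=-\log\|v\|\ge0$ and extend it to the upper half-plane by its Poisson integral, so that $U(jr)=\int U\,d\mu_r$. We claim that

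$$
U(jr)\le C(r+U(0)) \tag{21}
$$

and that, for $\theta\ge1$,

$$
\|v(x+w)\|\le e^{\theta(1+|w|)^{3/2}}\|v(x)\|\qquad\text{for all }w\in\mathbb C, \tag{22}
$$

except on a set of $x$ of $\mu_r$-measure at most $C\theta^{-1/2}(1+U(jr)/r)$.

For a unit vector $e$, the functions $e^{\pm j\pi z}\langle v(z),e\rangle$ are bounded and analytic in the upper and lower half-plane, respectively. The Poisson inequality for their logarithms gives

$$
\log\|v(x\pm jy)\|\le\pi y-U(x+jy),\qquad y>0. \tag{23}
$$

Average the subharmonic function $\log\|v\|$ over $|z|=r$. By (23) and Harnack's inequality, $-U(0)\le\pi r-cU(jr)$. This proves (21).

By the Fejér–Riesz theorem, $\|v(x)\|=|h(x)|$ on $\mathbb R$, where

$$
h(z)=\gamma e^{-j\pi z}\prod_{i=1}^{2L}\big(1-\alpha_ie^{j2\pi z/a}\big),\qquad |\alpha_i|\le1.
$$

In the upper half-plane, $\log|h(x+jy)|=\pi y-U(x+jy)$. There we also have

$$
\Psi(z):=j\frac{h'(z)}{h(z)}=\pi+\frac{2\pi}a\sum_i\frac{\alpha_ie^{j2\pi z/a}}{1-\alpha_ie^{j2\pi z/a}},\qquad \Re\Psi>0,
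$$

because each fraction has real part greater than $-1/2$.

The Poisson formula shows that $|\nabla U|\le U/y$ and that $U(jy)/y$ is nonincreasing. Hence $|\Psi(jy)|\le J:=\pi+U(jr)/r$ for $y\ge r$.

As in Kolmogorov's theorem on conjugate functions, consider the positive harmonic function $\psi=\Re\sqrt\Psi$. It satisfies $|\Psi|\le2\psi^2$ and

$$
\int\psi(x+jy)\,d\mu_r(x)=\psi(j(r+y))\le\sqrt J.
$$

Thus $Z(x)=\sum_{k\in\mathbb Z}2^{-|k|/4}\psi(x+j2^k)$ has $\int Z\,d\mu_r\le C\sqrt J$. Harnack's inequality gives

$$
|\Psi(x'+jy)|\le CZ(x)^2\max\{y,1/y\}^{1/2}\qquad\text{for }|x'-x|\le y.
$$

Suppose $v(x)\ne0$, and put $x_w=x+\Re w+j|w|$. Integrating along the segment from $x$ to $x_w$ yields

$$
\log|h(x_w)|-\log|h(x)|\le CZ(x)^2(1+|w|)^{3/2}.
$$

Since $\partial_y\log|h|=\Re\Psi>0$, (23) implies $\|v(x+w)\|\le|h(x_w)|$. Markov's inequality for $Z$ now proves (22) with the stated exceptional set.

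*2) Two variables.* Scale so that $h_0=1$. Applying (21) to $H(\cdot,f)$ and then to $H(0,\cdot)$ gives

$$
\iint\log(1/|H|)\,d\mu_r\,d\mu_r\le Cr. \tag{24}
$$

On $[-r,r]^2$, the measure $\mu_r\times\mu_r$ dominates a constant multiple of normalized area. Part (a) follows by Markov's inequality.

For part (b), use the Fock space of entire functions $G$ with norm

$$
\|G\|^2=\frac1{2\pi}\int_{\mathbb C}|G(w)|^2e^{-|w|^2/2}\,d^2w.
$$

Its elements satisfy $|G(w)|\le e^{|w|^2/4}\|G\|$. Put $v_f(t)=H(t,f+\cdot)$. For real $t,f$, we have $|H(t,f)|\le\|v_f(t)\|\le C_0$ with an absolute constant $C_0$, because $H$ has exponential type at most $\pi$ in $f$.

Apply (22) to $v_f/C_0$ for fixed $f$, and to the scalar function $H(t,\cdot)$ for fixed $t$. By (24) and Fubini's theorem, both conclusions hold outside a fraction $C\theta^{-1/2}$ of $[-r,r]^2$. At such a point, the second conclusion gives $\|v_f(t)\|\le C_\theta|H(t,f)|$, with $C_\theta$ depending only on $\theta$. The first then gives

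$$
|H(t+w_1,f+w_2)|\le e^{|w_2|^2/4}\|v_f(t+w_1)\|\le C_\theta\,e^{|w_2|^2/4+\theta(1+|w_1|)^{3/2}}|H(t,f)|.
$$

The right-hand side is at most $Be^{|w|^2/4}|H(t,f)|$, with $B$ depending only on $\theta$. Choosing $C\theta^{-1/2}\le\eta$ completes the proof. ∎

## Appendix B: Derivation of (4)

The space $\mathcal P$ has the orthonormal basis $S^{-1/2}e^{j2\pi\zeta_\lambda\cdot z}$ in $L^2(\mathbb T)$, indexed by $\mathcal B=\{-M,\dots,0\}\times\{0,\dots,L\}$. In this basis, the form $\int Fu\,u'^*$ has the matrix $\mathbf T=(\bar A_X[\lambda-\lambda']/N)_{\lambda,\lambda'\in\mathcal B}$, and $\|\mathbf T\|\le\|F\|_\infty$.

The matrix of $Y$ has rank at most $K$ by (5). It differs from $\mathbf T$ by at most $\epsilon$ in Frobenius norm, by (3) and $|\mathcal B|\le S$. The Eckart–Young theorem gives

$$
\|\mathbf T\|_F^2\le K\|F\|_\infty^2+\epsilon^2. \tag{25}
$$

Put $\mathbf E_\lambda=\mathbf U_\lambda\boldsymbol\Gamma^{1/2}\otimes(\mathbf U_\lambda\boldsymbol\Gamma^{1/2})^*$, where $^*$ is entrywise conjugation. Then $\langle\mathbf E_\lambda,\mathbf E_{\lambda'}\rangle=|\bar A_X[\lambda-\lambda']|^2\ge0$.

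Let $\mathcal B'$ be the union of $\mathcal B$ and its eight adjacent translates, so that $\mathcal B+\mathcal A\subseteq\mathcal B'$. By the triangle inequality,

$$
|\mathcal B|\sum_{\lambda\in\mathcal A}|\bar A_X[\lambda]|^2\le\Big\|\sum_{\lambda\in\mathcal B'}\mathbf E_\lambda\Big\|_F^2\le81\Big\|\sum_{\lambda\in\mathcal B}\mathbf E_\lambda\Big\|_F^2=81N^2\|\mathbf T\|_F^2.
$$

Since $|\mathcal B|\ge S/4$, we obtain $\|\mathbf T\|_F^2\ge(1-\epsilon^2)/324$. With (25) and $\epsilon\le1/100$, this proves (4). ∎

## Appendix C: Proof of Theorem 4

Here $\Phi_1(t)=\sin(\pi t)/(a\sin(\pi t/a))$, and $\Phi_2$ is the analogous kernel with period $b$. We use $F$ from Section III-A with its original origin. Since $m_X=0$, we have $\int_{\mathbb T}|F|^2=\rho\|\boldsymbol\Gamma\|_F^2$.

Put $\langle t\rangle=1+\operatorname{dist}(t,a\mathbb Z)$, $\langle f\rangle=1+\operatorname{dist}(f,b\mathbb Z)$, and

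$$
I_{p,q}=\int_{\mathbb T}\frac{|F(t,f)|^2}{\langle t-p\rangle^2\langle f-q\rangle^2}\,dt\,df.
$$

We first show that, for sufficiently small $\rho$,

$$
\rho\operatorname{var}\{y_{p,q}\}\ge cI_{p,q}. \tag{26}
$$

By a TF shift of the process, it suffices to treat $p=q=0$. Write $I=I_{0,0}$.

*1) Expression for the variance.* The variance formula for Gaussian quadratic forms gives

$$
\operatorname{var}\{y_{0,0}\}=\big\langle\Phi_1(\mathsf T)\boldsymbol\Gamma\Phi_1(\mathsf T),\ \Phi_2(\mathsf F)\boldsymbol\Gamma\Phi_2(\mathsf F)\big\rangle.
$$

Insert $\boldsymbol\Gamma=N^{-1}\sum_{\mathcal A}\bar A_X[\lambda]\mathbf U_\lambda$. The two matrices then have the Rihaczek spectra $\Phi_1(t)F_1(z)$ and $\Phi_2(f)F_2(z)$, where

$$
F_1(z)=\frac1N\sum_{\mathcal A}\bar A_X[\lambda]\,\Phi_1(t+\rho\zeta_{\lambda,2})\,e^{j2\pi\zeta_\lambda\cdot z},
$$

$$
F_2(z)=\frac1N\sum_{\mathcal A}\bar A_X[\lambda]\,\Phi_2(f+\rho\zeta_{\lambda,1})\,e^{j2\pi\zeta_\lambda\cdot z}.
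$$

The product of these spectra has degree at most $4L<N$ in time and $4M<N$ in frequency. Its average over $[N]^2$ therefore equals its average over $\mathbb T$, and Parseval's relation gives

$$
\rho\operatorname{var}\{y_{0,0}\}=\int_{\mathbb T}(\Phi_2F_1)(\Phi_1F_2)^*.
$$

*2) Error term.* Fix a smooth function $\vartheta$ that equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$. The kernel $\Phi_1$ and its first four derivatives are $O(1/\langle t\rangle)$. For fixed $t$, the multiplier

$$
\xi\mapsto\big(\Phi_1(t+\rho\xi)-\Phi_1(t)\big)\vartheta(\xi)
$$

thus has $C^4$ norm at most $C\rho/\langle t\rangle$. Hence $F_1-\Phi_1F$ is the convolution of $F$, in the variable $f$, with a kernel bounded by $C\rho\langle t\rangle^{-1}(1+|f|)^{-4}$.

Translation by $f'$ has norm at most $1+|f'|$ on $L^2(\langle f\rangle^{-2}df)$. Minkowski's inequality therefore gives

$$
\|\Phi_2F_1-\Phi_1\Phi_2F\|_{L^2}\le C\rho\sqrt I.
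$$

The same bound holds with $\Phi_1F_2$ in place of $\Phi_2F_1$. Since $\|\Phi_1\Phi_2F\|_{L^2}^2\le CI$, we conclude that

$$
\rho\operatorname{var}\{y_{0,0}\}\ge\|\Phi_1\Phi_2F\|_{L^2}^2-C\rho I. \tag{27}
$$

*3) Main term.* Let $G$ be an $a$-periodic trigonometric polynomial with frequencies in $[-1/2,1/2]$. It is reproduced by convolution with the inverse Fourier transform of $\vartheta$. Cauchy–Schwarz gives

$$
\sup_{|t-p|\le1/2}|G(t)|^2\le C\int_{\mathbb R}|G(y)|^2(1+|y-p|)^{-4}dy.
$$

Multiplying by $\langle p\rangle^{-2}$ and summing over $p\in[a]$, we obtain

$$
\sum_{p\in[a]}\langle p\rangle^{-2}\sup_{|t-p|\le1/2}|G(t)|^2\le C\int_0^a\langle t\rangle^{-2}|G(t)|^2dt.
$$

For a small absolute $\delta_0$, the points within $\delta_0$ of an integer thus carry at most half of the last integral. At all other points, $|\Phi_1(t)|\ge c/\langle t\rangle$. Therefore

$$
\int_0^a\Phi_1^2|G|^2\ge c\int_0^a\langle t\rangle^{-2}|G|^2.
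$$

Applying this in each variable gives $\|\Phi_1\Phi_2F\|_{L^2}^2\ge cI$. With (27), this proves (26).

*4) Summation.* Since $K\le S/2$, there are integers $a'\le a$ and $b'\le b$ with $2K\le a'b'\le4K$. Take $(a',b')=(2K,1)$ if $2K\le a$, and $(a,\lceil2K/a\rceil)$ otherwise.

For any $(t,f)$, consider an $a'\times b'$ block of consecutive grid points starting next to it. At least $K$ of them lie outside a given set $\mathcal G$ of size $K$. Each satisfies $\langle t-p\rangle\langle f-q\rangle\le4a'b'\le16K$. Hence

$$
\sum_{(p,q)\notin\mathcal G}I_{p,q}\ge\frac1{256K}\int_{\mathbb T}|F|^2=\frac{\rho\|\boldsymbol\Gamma\|_F^2}{256K}.
$$

Inserting this and (26) into (18) gives $\tau_{X,1}(K)\ge c\rho/K$. ∎
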